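# Tight Bounds for Weight-Oblivious Submodular Maximization with One and Multiple Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doskoč et al. handle changing knapsack weights by ranking points without reference to the weights, so that one greedy sequence can be reused after every update. We determine how well any method of this kind can perform, even with unlimited computation.

For a fixed number $k\ge2$ of knapsacks and $n$ points, the best approximation ratio is $\Theta(1/\log^{k-1}n)$. To reach ratio $1/\gamma$, for $\gamma$ between a constant and $n$, it is necessary and sufficient to use $\Theta((\log n/\log\gamma)^{k-1})$ runs. The lower bounds hold for the objective $f(S)=|S|$. A greedy algorithm with randomly distorted costs matches them for all non-negative submodular functions, whatever the magnitude of the costs.

For one knapsack and non-monotone functions, the best ratio is exactly $1/4$. This barrier holds already for a cardinality bound that grows along a known schedule.

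## 1 INTRODUCTION

Selecting sensors, frames or features often amounts to maximizing a submodular function. Each selected point consumes resources, which are modeled by $k$ linear cost functions $c_j$ with budgets $W_j$, called weights. When the weights change, it is desirable to reuse earlier work.

Doskoč, Friedrich, Göbel, Neumann, Neumann and Quinzan [6] propose a way to do so. Their $\lambda$-Greedy ranks points by marginal value divided by $\max_jc_j(e)$, and adds each point that fits. The ranking does not involve the weights. After an update, their dynamic variant $\lambda$-dGreedy can therefore return to a prefix of its solution and continue along the same sequence. They state a guarantee that depends on the curvature of $f$ and on the parameter $\lambda\le k$, but not on $n$.

We ask how far this approach can be taken. We allow any rule that learns about the weights only by seeing whether a point fits, and call such a rule a *policy*.

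**Literature Overview.** With known weights, the ratio $1-1/e$ is attainable for monotone functions under a cardinality bound [13] or one knapsack [16]. Constant ratios are attainable for non-monotone functions under any fixed number of knapsacks [12]. Roostapour et al. [15] show that one particular adaptive greedy algorithm fails under a changing weight.

Disser et al. [5] study policies for one knapsack and modular functions, and find the optimal deterministic ratio $1/2$. For monotone submodular functions, Kawase, Sumita and Fukunaga [10] obtain $(1-1/e)/2$ with randomization, and Klimm and Knaack [11] obtain $0.35$ without it. With unit costs, no randomized policy beats $(5+\sqrt5)/8$ [10]. Bienkowski et al. [3] place the best deterministic ratio for unit costs between about $0.728$ and $0.8$. All these results concern one knapsack and a monotone function. We know of no earlier bounds for policies with $k\ge2$.

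For non-monotone functions, Random Greedy [4] achieves $1/e$, but it needs the cardinality bound. The sampled greedy of Feldman, Harshaw and Karbasi [7] does not need it, and achieves $1/4$. Amanatidis et al. [2] extend sampling to a knapsack, and Han et al. [8] reach $1/4$ in that setting.

**Our Contribution.** The table gives the optimal ratios for non-negative submodular functions. Here, once the weights are revealed, the algorithm may return to any prefix of its solution and add a fixed number $t\ge1$ of points.

| | deterministic | randomized |
|---|---|---|
| $k=1$ | no constant | $1/4$ |
| fixed $k\ge2$ | $\Theta(1/n)$ | $\Theta(1/\log^{k-1}n)$ |

More generally, the optimal randomized ratio is $(\Theta(k)/\log n)^{k-1}$ for all $2\le k\le(\log n)/8$. In particular, the guarantees of [6] do not hold as stated for unequal weights, and no other weight-oblivious ranking restores them. We also determine the trade-off between the ratio and the number of runs. In the dynamic setting of [6], $\Theta(\log^{k-1}n)$ stored sequences are necessary and sufficient for a constant ratio, and updates then need no function evaluations.

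For $k=1$, the new results are the two impossibility bounds. They show that the known sampled greedy is optimal among weight-oblivious algorithms.

Section 2 defines the model and Section 3 the algorithms. Section 4 states the bounds, and Section 5 applies them to dynamic weights. The proofs are in the appendix.

## 2 PRELIMINARIES

**Submodularity.** Throughout, $|V|=n$ and $f\colon2^V\to\mathbb R_{\ge0}$ is submodular with $f(\emptyset)=0$. That is, the marginal value $f_S(e)=f(S\cup e)-f(S)$ of a point $e\notin S$ does not increase as $S$ grows. We make no assumption on curvature. Logarithms are binary unless a base is given. We use one published fact about submodular functions.

**Lemma 1** ([4, Lemma 2.2]). *Let $g$ be non-negative and submodular, with $g(\emptyset)$ arbitrary. If a random set $X$ contains each point with probability at most $p$, not necessarily independently, then $\mathbb E[g(X)]\ge(1-p)g(\emptyset)$.*

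**Problem Description.** We are given non-negative linear costs $c_1,\dots,c_k$, with $\max_jc_j(e)>0$ for all $e$. For weights $W\in\mathbb R_{>0}^k$, a set $S$ is *feasible* if $c_j(S)\le W_j$ for all $j$. A point $e$ is *admissible* if $\{e\}$ is feasible. We write $\mathrm{opt}(W)$ for the largest value of a feasible set.

**Definition 2 (Policy [5, 10]).** *A policy $\pi$ has access to $f$ and $c$, but not to $W$. It tries points one at a time, each at most once, and it may stop at any time. A tried point is added to the solution if the result is feasible, and is rejected otherwise. Each choice may depend on earlier outcomes and on random bits. We write $\pi(W)$ for the final solution, ordered by time of insertion.*

With the random bits fixed, the *main sequence* of $\pi$ lists the points it tries when every attempt succeeds. The policy follows this sequence until the first rejection.

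To account for backtracking and for the enumeration of small sets, define
$$\mathrm{val}_t(\pi,W)=\max\{f(P\cup T): P\text{ a prefix of }\pi(W),\ |T|\le t,\ P\cup T\text{ feasible}\}.$$
The prefix may be empty.

**Problem 3.** *Given $t$, find the largest ratio $\rho$ such that every instance has a policy with $\mathbb E[\mathrm{val}_t(\pi,W)]\ge\rho\cdot\mathrm{opt}(W)$ for all $W$.*

The algorithms of [6] first set aside the points with $c_j(e)>\lambda W_j/k$ for some $j$. On our hard instances there are no such points, so both algorithms are policies with $t=1$.

## 3 ALGORITHMS

We begin with an example. Let $f(S)=|S|$ and $W=(2,n)$, with $n\ge8$ even. Take $n/2$ points of cost $(1,4/n)$ and $n/2$ points of cost $(4/n,2)$. For every $\lambda\in[1,2]$, the $\lambda$-Greedy adds two points of the first kind, which fill the first knapsack. All points of the second kind fit together, so the ratio is at most $4/n$. Adding $\min\{1,|S|\}$ to $f$ gives a similar example with positive curvature.

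The analysis in [6] normalizes all weights to be equal. This step changes the ranking, so it is not available when one sequence must serve several weight vectors.

Every deterministic policy has the same defect. Take $n/2$ points of cost $(1,2/n)$ and $n/2$ points of cost $(2/n,1)$. For one of the weight vectors $(1,n/2)$ and $(n/2,1)$, the first point tried fills a knapsack. The ratio is then at most $2(t+1)/n$. Conversely, trying points in order of decreasing value until one fits gives ratio $1/n$.

Our policy runs a sampled greedy [2, 7] with a linear surrogate cost $s$ that is positive on every point. Ties are broken by a fixed order.

> **Algorithm 1: SampledGreedy$(s)$**
>
> 1. Set $\sigma\gets\emptyset$ and $S\gets V$.
> 2. While some $e\in S$ has $f_\sigma(e)>0$:
>    - select $v\in S$ maximizing $f_\sigma(v)/s(v)$, and remove $v$ from $S$;
>    - toss a fair coin, and on heads try to add $v$ to $\sigma$.

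The natural surrogate $\max_jc_j(e)/W_j$ is unknown. We cannot afford to guess it, because the ratios between the weights are unbounded. Instead, we cut each cost axis into zones of polynomial width and guess only the position of $W_j$ within its zone. The zones are shifted at random, in the manner of [9].

> **Algorithm 2: ZoneGreedy$(q,\eta)$**, for $q\ge2$ and $0<\eta<1$
>
> 1. With probability $1/2$, try the points in order of decreasing $f(e)$ until one fits, and stop.
> 2. Set $B\gets\lceil\log_q(2n)\rceil$ and $N\gets q^B$.
> 3. For each $j$, draw a uniform bit $\theta_j$. The *zones* of knapsack $j$ are the intervals $(N^{y-2},N^y]$, for integers $y\equiv\theta_j\pmod2$.
> 4. *Mute* each zone of each knapsack independently with probability $\eta$.
> 5. Set $u_1\gets0$. Draw $u_2,\dots,u_k$ independently and uniformly from $\{1-B,\dots,B-1\}$.
> 6. If $c_j(e)$ lies in an unmuted zone $(N^{y-2},N^y]$, set $s_j(e)\gets q^{u_j}c_j(e)/N^y$. Otherwise set $s_j(e)\gets0$.
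> 7. Run Algorithm 1 with $s(e)=\max\{N^{-2},s_1(e),\dots,s_k(e)\}$.

Only the at most $kn$ zones that contain a cost need to be generated. The policy makes $\mathcal O(n^2)$ function evaluations.

With the right shift, points in zones above that of $W_j$ are rejected and do no harm. Points in lower zones use a negligible part of knapsack $j$, although their surrogate cost may be large. Muting removes this false cost.

## 4 LOWER BOUNDS AND APPROXIMATION GUARANTEES

We first bound the performance of every policy under multiple knapsacks.

**Theorem 4.** *Let $k\ge2$, $\gamma\ge2^{k+1}$, $n\ge\gamma^4$ and $t\le n^{1/4}$. There are an instance on $n$ points with $f(S)=|S|$ and a distribution of weights such that $c_j(e)\le2W_j/\sqrt n$ always holds, and every policy satisfies*
$$\Pr\left[\mathrm{val}_t(\pi,W)\ge\frac{\mathrm{opt}(W)}\gamma\right]\le\left(\frac{256\log\gamma}{\log n}\right)^{k-1}.$$
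*For $\gamma=2^{k+1}$, every policy also satisfies $\mathbb E[\mathrm{val}_t(\pi,W)/\mathrm{opt}(W)]\le(256k/\log n)^{k-1}$.*

The proof places all cost vectors on a surface of constant geometric mean. A large set is then feasible for only a few of the weight vectors. By the time a rejection reveals anything, one knapsack is almost full.

Algorithm 2 matches this bound with no backtracking and no added points.

**Theorem 5.** *For $k\ge2$, every instance and every $W$, Algorithm 2 satisfies*
$$\Pr\left[f(\pi(W))\ge\frac{\eta^k}{32kq}\,\mathrm{opt}(W)\right]\ge\frac18\left(\frac{\eta(1-\eta)}2\right)^k(2B)^{1-k}.$$
*In particular, if $256^k\le\gamma\le n$, then with $q=\sqrt\gamma$ and $\eta=1/2$ it reaches $\mathrm{opt}(W)/\gamma$ with probability at least $\big(\log\gamma/(5120\log n)\big)^{k-1}$.*

Thus, for $256^k\le\gamma\le n^{1/4}$, reaching ratio $1/\gamma$ with probability $1/2$ takes $(\Theta(\log n)/\log\gamma)^{k-1}$ separate runs. Necessity follows from a union bound, and sufficiency from independent repetition. For fixed $k$ and larger $\gamma$, a constant number of runs suffices.

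Taking $\gamma=256^k$ in Theorem 5, and using the last statement of Theorem 4, gives the optimal expected ratio.

**Corollary 6.** *For $k\ge2$, $n\ge256^k$ and $0\le t\le n^{1/4}$, the optimal ratio in Problem 3 is $(\Theta(k)/\log n)^{k-1}$, with absolute constants in the base.*

Counts of this form also arise for approximate Pareto sets [14], where the logarithm is that of the numerical range. Here the range plays no role.

For monotone functions, one deterministic family serves all weights simultaneously.

**Theorem 7.** *Fix $k\ge2$. Every instance with monotone $f$ has a family of $\mathcal O(\log^{k-1}n)$ deterministic policies such that, for every $W$, one of them returns value at least $\mathrm{opt}(W)/(32k(k+1)4^k)$.*

For modular $f$, these policies are fixed orderings of points. By Theorem 4, no family of size $o(\log^{k-1}n)$ guarantees a constant ratio.

With one knapsack the obstacle is different: points chosen for a small weight can destroy the value available at a larger one.

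**Theorem 8.** *Let $k=1$, and let $R\ge\max\{t,2\}$ be an integer.*

1. *There is a unit-cost instance on which every randomized policy has ratio at most $1/4+7/R$.*
2. *There is a unit-cost instance on which every deterministic policy has ratio at most $5/R$.*
3. *For $t\ge1$ and arbitrary costs, Algorithm 1 with $s=c_1$ has ratio at least $1/4$.*

Part 1 draws on a phenomenon found by Alon et al. [1]: in an acyclic digraph, every directed cut may contain barely more than a quarter of the arcs. We arrange such a graph over many scales, so that a policy must choose one cut for all weights. Part 3 is essentially the analysis of Han et al. [8]. We include it to verify that it needs no knowledge of $W$.

## 5 APPLICATIONS

**Multiple Changing Weights.** Assume, as in [6], that the updates are independent of the algorithm and leave every point admissible.

**Corollary 9.** *Fix $k\ge2$ and let $0<\delta\le1/2$. One can store $m=\mathcal O(\log^{k-1}n\cdot\log(1/\delta))$ sequences, using $\mathcal O(mn^2)$ function evaluations, with the following guarantee. After any given update, the best feasible stored prefix has value at least $\mathrm{opt}(W)/(128k)$ with probability at least $1-\delta$, and finding it takes no further evaluations.*

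*Conversely, an algorithm that answers with a stored prefix and at most $n^{1/4}$ further points needs $\Omega(\log^{k-1}n)$ sequences to reach any constant ratio with probability $1/2$.*

**A Growing Cardinality Bound.** With unit costs, the $\lambda$-dGreedy removes nothing when the weight increases. The solutions of any algorithm with this property are prefixes of one sequence. By Theorem 8, it cannot guarantee more than $1/4$ on all non-negative submodular functions, even if it knows all future weights. If it is deterministic, it has no constant ratio at all. So some restriction on $f$, such as the curvature bound in [6], is necessary for deterministic algorithms of this kind. Randomization removes the need for it.

## 6 CONCLUSION

Reusing a greedy sequence across weights gives ratio exactly $1/4$ for one knapsack, and $\Theta(1/\log^{k-1}n)$ for any fixed $k\ge2$. Running $\Theta(\log^{k-1}n)$ policies restores a constant ratio.

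Our lower bounds use weights that vary widely. They do not apply to small fluctuations, or to algorithms that optimize afresh after each update. When some points are inadmissible and $f$ is not modular, Algorithm 2 adapts to the rejections it sees. We leave open whether a random order fixed in advance achieves the same ratio in that case.

## Appendix: Missing Proofs

### Proof of Theorem 4

Let $L=\lfloor\frac14\log_\gamma n\rfloor$ and $M=\lfloor n^{3/4}\rfloor\ge n^{3/4}/2$. Group the vectors of $\{0,\dots,L\}^k$ by coordinate sum, and let $\mathcal A$ be a largest group. There are $kL+1\le k(L+1)$ groups, so
$$\frac1k\left(\frac{\log n}{4\log\gamma}\right)^{k-1}\le\frac{(L+1)^{k-1}}k\le|\mathcal A|\le2^{kL}\le\gamma^L\le n^{1/4}.\tag{1}$$

A point of *type* $a\in\mathcal A$ has costs $c_j=\gamma^{a_j}$. Assign types to the $n$ points so that each type occurs at least $M$ times. Draw $b\in\mathcal A$ uniformly, and set $W^b_j=M\gamma^{b_j}$. Then $c_j(e)/W^b_j\le\gamma^L/M\le2/\sqrt n$.

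Let $Q\neq\emptyset$ be feasible for $W^b$, and let $\bar a$ be the average type of its points. The inequality of arithmetic and geometric means gives
$$|Q|\,\gamma^{\bar a_j}\le c_j(Q)\le M\gamma^{b_j}\qquad\text{for all }j.\tag{2}$$
Since $\sum_j\bar a_j=\sum_jb_j$, multiplying these inequalities yields $|Q|\le M$. Any $M$ points of type $b$ are feasible, so $\mathrm{opt}(W^b)=M$.

It suffices to consider a deterministic policy. Let $P_b$ be the longest prefix of its main sequence that is feasible for $W^b$. At the first rejection, some knapsack has less than $\gamma^L$ capacity left. All costs are at least $1$, so at most $n^{1/4}$ points are added later. As $n^{1/4}\ge\gamma\ge8$, we obtain
$$\frac{\mathrm{val}_t(\pi,W^b)}M\le\frac{|P_b|+2n^{1/4}}M\le\frac{|P_b|}M+\frac1{2n^{1/4}}.\tag{3}$$

**Lemma 10.** *For each integer $r\ge1$, at most $2^{kr+k-1}$ vectors $b\in\mathcal A$ satisfy $|P_b|\ge M\gamma^{-r}$.*

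*Proof.* If there is such a $b$, let $Q$ consist of the first $\lceil M\gamma^{-r}\rceil$ points of the main sequence. This one set is feasible for every such $b$. By (2), $b_j\ge\bar a_j-r$, so $d_j=b_j-\lceil\bar a_j\rceil+r$ is a non-negative integer. The sum $d=\sum_jd_j$ does not depend on $b$ and is at most $kr$. Hence there are at most $\binom{d+k-1}{k-1}\le2^{kr+k-1}$ choices of $b$. $\square$

If $\mathrm{val}_t(\pi,W^b)\ge M/\gamma$, then (3) gives $|P_b|\ge M/(2\gamma)\ge M\gamma^{-2}$. By Lemma 10, this has probability at most $2^{3k-1}/|\mathcal A|$. The first claim follows from (1) and $k2^{3k-1}\le64^{k-1}$.

Now let $\gamma=2^{k+1}$. Since $|P_b|\le M$,
$$\mathbb E\left[\frac{|P_b|}M\right]\le\sum_{r\ge1}\gamma^{1-r}\Pr\big[|P_b|\ge M\gamma^{-r}\big]\le\frac{4^k}{|\mathcal A|}\sum_{r\ge1}2^{-r}=\frac{4^k}{|\mathcal A|}.$$
By (1) and (3), the expected ratio is at most $(4^k+1)/|\mathcal A|$. The second claim follows from (1), $k(4^k+1)\le34^{k-1}$ and $4(k+1)\le6k$. $\square$

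### Proof of Theorem 5

We first record standard properties of Algorithm 1, for fixed $s$ and $W$. The *gain* of a point is its marginal value when it is selected. Gains are positive, and the gains of the points in $\sigma$ sum to $f(\sigma)$.

**Lemma 11.** *Interrupt Algorithm 1 at a time determined by the coins tossed so far, either between iterations or between a selection and its coin. Let $\sigma$ be the current solution. Fix $Q\subseteq V$, and suppose that each point of $Q$ whose coin has been tossed fitted when it was selected.*

*Let $G^+$ and $G^-$ be the total gains of the points of $Q$ whose coins showed heads and tails, respectively. Let $U$ be the set of points of $Q$ whose coins have not been tossed. Then:*

1. *$\mathbb E[G^-]=\mathbb E[G^+]$, and $\mathbb E[f(\sigma\cup X)]\ge f(X)/2$ for every fixed set $X$.*
2. *$\sum_{e\in Q\setminus\sigma}f_\sigma(e)\le G^-+\sum_{e\in U}f_\sigma(e)$.*
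3. *If the loop has ended, then $f_\sigma(e)\le0$ for all $e\in U$. If $v$ has just been selected and $d=f_\sigma(v)/s(v)$, then $f_\sigma(e)\le d\,s(e)$ for all $e\in U$, and each $e\in\sigma\cup v$ has gain at least $d\,s(e)$.*

*Proof.* Both the gain of a point and whether its coin is tossed before the interruption are determined before that toss. This gives the equality in part 1. Each point lies in $\sigma$ with probability at most $1/2$, so Lemma 1 applies to $S\mapsto f(S\cup X)$.

Part 2 holds because marginal values do not increase. Part 3 follows from the stopping condition and the greedy choice. For its last claim, note that $v$ was available, with density at least $d$, at every earlier selection. $\square$

Fix $W$ and an optimal set $O$. Write $\mathrm{opt}=f(O)$, which we may assume to be positive, and let $\tau=\eta^k\mathrm{opt}/(32kq)$. If an admissible point has value at least $\tau$, then line 1 of Algorithm 2 reaches $\tau$, and this line is executed with probability $1/2$. Assume from now on that all admissible points have value less than $\tau$, and that line 1 is skipped.

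**The surrogate cost.** Define
$$y_j=\lceil\log_NW_j\rceil,\qquad g_j=\lceil\log_q(W_j/N^{y_j})\rceil\in\{1-B,\dots,0\}.$$
Call $(N^{y_j-2},N^{y_j}]$ the *top zone* of knapsack $j$. Let $\mathcal E$ be the event that, for every $j$, we have $\theta_j\equiv y_j\pmod 2$, the top zone is unmuted, and $u_j=g_1-g_j$. Then
$$\Pr[\mathcal E]=2^{-k}(1-\eta)^k(2B-1)^{1-k}.\tag{4}$$

Condition on $\mathcal E$, and set $C=q^{g_1}>1/N$. The numbers $\hat W_j=q^{u_j}W_j/N^{y_j}$ all lie in $(C/q,C]$. For an admissible point $e$ and a knapsack $j$ there are two possibilities.

- The cost $c_j(e)$ lies in the top zone. Then $c_j(e)/W_j=s_j(e)/\hat W_j$.
- The cost is zero or lies in a lower zone. Then $c_j(e)\le N^{y_j-2}<W_j/N\le W_j/(2n)$.

Summing over the two cases, every set $S$ of admissible points satisfies $c_j(S)/W_j\le q\,s(S)/C+1/2$. Hence
$$\text{a set }S\text{ of admissible points with }s(S)\le C/(2q)\text{ is feasible.}\tag{5}$$

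Let $O'$ consist of the points $e\in O$ such that every lower zone containing a cost of $e$ is muted. Only top zones contribute to $s_j(O')$, so $s_j(O')\le\hat W_j\le C$. Therefore
$$s(O')\le kC+nN^{-2}\le(k+\tfrac12)C.\tag{6}$$

Fix an order on $O$, and let $\Delta_e$ be the marginal value of $e$ with respect to its predecessors. These values sum to $\mathrm{opt}$. By submodularity and optimality, $\Delta_e\ge f(O)-f(O\setminus e)\ge0$. Submodularity also gives $f(O')\ge\sum_{e\in O'}\Delta_e$. Each point of $O$ lies in $O'$ with probability at least $\eta^k$, so
$$\mathbb E[f(O')\mid\mathcal E]\ge\eta^k\mathrm{opt}.\tag{7}$$

**The greedy phase.** Fix the random choices in lines 3–5, subject to $\mathcal E$. Interrupt Algorithm 1 as soon as one of the following occurs:

- (a) $f(\sigma)\ge\tau$;
- (b) the loop ends;
- (c) the point $v$ just selected is admissible, but $\sigma\cup v$ is infeasible.

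Lemma 11 applies with $Q=O'$. An admissible point has gain less than $\tau$, so $G^+\le f(\sigma)<2\tau$.

In case (c), Lemma 11(3) and (5) give
$$\frac{dC}{2q}\le d\,s(\sigma\cup v)\le f(\sigma\cup v)<2\tau.$$
Together with (6), this yields $\sum_{e\in U}f_\sigma(e)\le(4k+2)q\tau$. In case (b) this sum is at most zero. In both cases, submodularity and Lemma 11(2) give
$$f(\sigma\cup O')\le f(\sigma)+G^-+(4k+2)q\tau.\tag{8}$$
In case (a), we use $f(\sigma\cup O')\le f(\sigma)+f(O')\le f(\sigma)+\mathrm{opt}$.

Taking expectations over the coins and applying Lemma 11(1), we obtain
$$\tfrac12f(O')\le4\tau+(4k+2)q\tau+\Pr[\text{(a)}]\cdot\mathrm{opt}\le8kq\tau+\Pr[\text{(a)}]\cdot\mathrm{opt}.$$
Here $8kq\tau=\eta^k\mathrm{opt}/4$. Averaging and using (7) shows that $\Pr[\text{(a)}\mid\mathcal E]\ge\eta^k/4$. The value of $\sigma$ never decreases afterwards. Multiplying by (4), and by the probability $1/2$ of skipping line 1, proves the first claim.

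For the second claim, note that $32k2^kq\le16^kq\le\gamma$. Moreover, $B\le5\log n/\log\gamma$ and $8^{k+1}\le512^{k-1}$. $\square$

### Proof of Theorem 7

We keep the notation of the previous proof and set $q=2$. We omit the coins, so that every selected point is tried.

Suppose that the greedy algorithm runs on a subset $V'\subseteq V$, that (5) holds for subsets of $V'$, and that some $O'\subseteq O\cap V'$ of positive value satisfies (6). Set $\tau=f(O')/(16k)$. Then either an admissible point has value at least $\tau$, or the run reaches $\tau$. Otherwise, monotonicity and (8) with $G^-=0$ would give $f(O')\le(8k+5)\tau<f(O')$.

Our family includes the policy of line 1. It remains to ensure that, for every $W$, some run in the family meets the conditions above with $f(O')\ge\mathrm{opt}/(2(k+1)4^k)$.

Fix $\theta\in\{0,1\}^k$, and consider the weights with $y_j\equiv\theta_j$ for all $j$. A *pattern* specifies which of the zones that contain a cost are muted. All other zones are unmuted. A pattern *serves* $(e,W)$ if no top zone is muted and every other zone containing a cost of $e$ is muted.

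A uniformly random pattern serves a given pair with probability at least $4^{-k}$. The pairs give rise to at most $n(n+1)^k$ distinct conditions. By the Chernoff bound and a union bound, there is a list of $\mathcal O(\log n)$ patterns in which each pair is served by at least a $4^{-k}/2$ fraction.

For each $\theta$, the family contains the following runs.

- With no zone muted and $V'=V$, one run for each of the $(2B-1)^{k-1}$ exponent vectors.
- For each knapsack $i$ and each pattern in the list, runs on $V'=\{e:s_i(e)=0\}$. The exponent $u_i$ is then irrelevant. We let a knapsack $j_0\ne i$ play the role of knapsack $1$, set $u_{j_0}=0$, and enumerate the other $k-2$ exponents.

The total is $\mathcal O(B^{k-1}+B^{k-2}\log n)=\mathcal O(\log^{k-1}n)$.

Given $W$ with $\mathrm{opt}>0$, choose the matching $\theta$. Let $O_0$ contain the points of $O$ whose $k$ costs all lie in top zones. For $1\le i\le k$, let $O_i$ contain those whose $i$-th cost does not lie in the top zone. These sets cover $O$, so $\sum_{e\in O_i}\Delta_e\ge\mathrm{opt}/(k+1)$ for some $i\ge0$.

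If $i=0$, take $O'=O_0$ and the run of the first kind with $u_j=g_1-g_j$.

If $i\ge1$, some pattern in the list serves a subset $O'\subseteq O_i$ carrying at least a $4^{-k}/2$ fraction of this sum. Take its run with $u_j=g_{j_0}-g_j$ for $j\ne i$. Then $O'\subseteq V'$, and no point of $V'$ has its $i$-th cost in the top zone.

In both cases, (5) and (6) follow as before, with $C=q^{g_{j_0}}$ in the second case. $\square$

### Proof of Theorem 8

**The hard instances.** Let $V$ be the disjoint union of levels $V_1,\dots,V_h$, with $|V_i|=R^{2i}$ and unit costs. Write $x_i(S)=|S\cap V_i|/|V_i|$, and set $x_i=0$ for $i\le0$. Let $\kappa_i$ be a non-negative linear function, supported on the levels below $i$, with $\kappa_i(V)\le1$. Define
$$f(S)=\sum_{i=1}^hR^i\,x_i(S)\big(1-\kappa_i(S)\big).$$
This function is non-negative, and $f(\emptyset)=0$. It is submodular because it is a multilinear quadratic polynomial whose quadratic coefficients are non-positive.

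Consider the weight $W^i=R^{2i}$. Then $\mathrm{opt}(W^i)\ge f(V_i)=R^i$. In a feasible set, the levels below $i$ contribute at most $2R^{i-1}$. Each point of a higher level contributes at most $R^{-i-1}$, for a total of at most $R^{i-1}$. Adding $t\le R$ points raises $x_i$ by at most $1/R$ and does not lower $\kappa_i$. Thus every feasible set $P\cup T$ with $|T|\le t$ satisfies
$$\frac{f(P\cup T)}{\mathrm{opt}(W^i)}\le x_i(P)\big(1-\kappa_i(P)\big)+\frac4R.\tag{9}$$

For a deterministic policy, let $P_i=\pi(W^i)$. It consists of the first $R^{2i}$ points of the main sequence, or of the whole sequence if that is shorter.

**Part 1.** Take $h=R^2$ and
$$\kappa_i=\sum_{\ell=1}^{R-1}w_\ell\,x_{i-\ell},\qquad w_\ell=\frac{2(R-\ell)}{R(R-1)}.$$
The coefficients $w_\ell$ sum to $1$.

Fix a deterministic policy. Put $\xi_i=x_i(P_i)$ for $1\le i\le h$, and $\xi_i=0$ otherwise. A prefix $P$ of $P_i$ either contains every $P_j$ with $j<i$, or has $x_i(P)\le R^{-2}$. In both cases, (9) gives
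$$\frac{\mathrm{val}_t(\pi,W^i)}{\mathrm{opt}(W^i)}\le\xi_i\Big(1-\sum_\ell w_\ell\,\xi_{i-\ell}\Big)+\frac5R.\tag{10}$$

Let $X=\sum_i\xi_i$ and $Y=\sum_{i,\ell}w_\ell\,\xi_i\xi_{i-\ell}$. Consider the $h+R-1$ intervals $J$ of $R$ consecutive integers that meet $\{1,\dots,h\}$. Each level lies in $R$ of them, and two levels at distance $\ell<R$ lie together in $R-\ell$. By the Cauchy–Schwarz inequality,
$$\frac{(RX)^2}{h+R}\le\sum_J\Big(\sum_{i\in J}\xi_i\Big)^2=R\sum_i\xi_i^2+R(R-1)Y\le Rh+R^2Y.$$
It follows that
$$X-Y\le X-\frac{X^2}{h+R}+\frac hR\le\frac{h+R}4+\frac hR.$$

The average of (10) over $i$ is therefore at most $\frac14+\frac1{4R}+\frac6R\le\frac14+\frac7R$. For a randomized policy the same bound holds in expectation. Hence some weight $W^i$ has expected ratio at most $1/4+7/R$.

**Part 2.** Take $h=R^2+1$ and write $V_1=\{e_2,\dots,e_h\}$. Let $\kappa_1=0$, and let $\kappa_i(S)=|S\cap\{e_i\}|$ for $i\ge2$.

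If $P_1\cap V_1=\emptyset$, then (9) bounds the ratio at $W^1$ by $4/R$. Otherwise $e_i\in P_1$ for some $i$. Every prefix $P$ then either contains $e_i$, so that $\kappa_i(P)=1$, or has fewer than $R^2$ points, so that $x_i(P)\le R^{-2}$. By (9), the ratio at $W^i$ is at most $5/R$.

**Part 3.** Write $c=c_1$. Let $O\ne\emptyset$ be optimal, let $o$ be a point of $O$ of largest cost, and set $Q=O\setminus o$. Interrupt Algorithm 1 when the loop ends, or when the point $v$ just selected satisfies
$$W-c(o)<c(\sigma\cup v)\le W.$$
Up to this time $c(\sigma)\le W-c(o)$. Hence every selected point of $Q$ fits, and Lemma 11 applies. Moreover, $\sigma\cup o$ is feasible.

Suppose that the run is interrupted at $v$. Then
$$c(U)\le W-c(o)-c(\sigma\cap Q)<c(\sigma\setminus Q)+c(v).$$
By Lemma 11(3), $\sum_{e\in U}f_\sigma(e)\le f(\sigma\cup v)-G^+$. If instead the loop has ended, this sum is at most $0\le f(\sigma)-G^+$. In both cases,
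$$f(\sigma\cup O)\le f(\sigma\cup o)+\sum_{e\in Q\setminus\sigma}f_\sigma(e)\le2\,\mathrm{val}_1(\pi,W)+G^--G^+.$$
Taking expectations and using Lemma 11(1) gives $f(O)/2\le2\,\mathbb E[\mathrm{val}_1(\pi,W)]$. $\square$

### Proof of Corollary 9

Take $q=2$ and $\eta=1-1/(2k)$, so that $\eta^k\ge1/2$. Store the main sequences of $m$ independent copies of Algorithm 2, together with the values of all their prefixes.

Since all points are admissible, the interruption in the proof of Theorem 5 occurs before the first rejection. The solution analyzed there is therefore a feasible prefix of the main sequence. The same holds for the singleton of line 1. Each copy thus supplies a feasible prefix of value at least $\mathrm{opt}(W)/(128k)$ with probability $\Omega(1/\log^{k-1}n)$. The first claim follows by independence.

For the converse, regard each stored sequence as a policy. Apply Theorem 4 with a sufficiently large constant $\gamma$, and take a union bound over the sequences. All points of that instance are admissible for every weight vector used. $\square$
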